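# A SHARP DOMAIN DEFICIENCY THRESHOLD FOR CONVOLUTIVE BOUNDED COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convolutive Bounded Component Analysis criterion of Inan and Erdogan is maximized only by perfect separators when the source domain contains every vertex of its space-time bounding box. We determine how much of this assumption can be removed, measuring the loss by the entropy rate deficiency $\delta$ of the vertex sequences that remain. We consider the noiseless population criterion, a fixed number of sources, an equalizable channel, and an overall system with a large number $P$ of taps. The largest deficiency that guarantees exact separation is $(1+o(1))\ln^2P/(8P)$ nats per sample. For deficiency $(\beta\ln P)^2/(8P)$ with fixed $\beta>1$, the worst-case squared coefficient error of the global maximizers is $P^{\beta-2+o(1)}$. Both limits are attained by mutually independent binary sources.

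***Index Terms***— Convolutive Blind Source Separation, Bounded Component Analysis, Constrained Sources, Noise Shaping.

## 1. INTRODUCTION

Bounded Component Analysis (BCA) identifies sources from the shape of their joint domain, so it does not need them to be independent [1, 2]. Inan and Erdogan [3] gave a BCA objective for convolutive mixtures and proved that its global maximizers are the perfect separators. Their formula for the output ranges needs domain separability in time as well as in space: every pattern of extreme source values over $P$ consecutive samples must be possible. The later convolutive analyses [4, 5] also rely on the presence of all vertices. A source that obeys a hard constraint, such as a line code, does not have this property.

For instantaneous mixtures, Tatli and Erdogan [6] weakened vertex inclusion to sufficient scattering, which requires the convex hull of the domain to contain the ball inscribed in the box. The effect of source correlation on constant modulus equalizers is reviewed in [7]. We know of no earlier result that quantifies how strongly constrained a source may be in convolutive BCA.

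This article answers that question in terms of the redundancy $\delta$ of the constraint:

- The conclusion of [3] holds up to $\delta\sim\ln^2P/(8P)$, and the constant $1/8$ cannot be increased. The guarantee includes domains whose width in some direction tends to zero, which are far from sufficiently scattered.
- Above the threshold, we find the exponent of the worst-case coefficient error. Beyond four times the threshold, every global maximizer can have a noise gain that grows polynomially in $P$.

The constant comes from a peak inequality for polynomials, which follows from standard facts on the Schur recursion [8]. Its extremal case is the Dolph–Chebyshev filter [9]. One step of the guarantee is a dependent-variable version of the Friedgut–Kalai–Naor theorem [10]. The matching source is a randomized one-bit noise shaper (see [11] for deterministic designs), stabilized by Spencer's hyperbolic cosine potential [12].

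Section 2 gives the setup. Section 3 proves the guarantees and Section 4 shows that they are sharp. Section 5 closes with examples.

## 2. CONVOLUTIVE BCA SETUP

We use the following model and notation.

- There are $p\ge1$ real sources, forming a strictly stationary process $s(k)$. After shifting and scaling, each has smallest value $-1$ and largest value $1$. Let $\mathbf P_s$ be the density of the absolutely continuous part of their spectrum. We assume that $\ln\det\mathbf P_s$ is integrable, so that the objective is finite at perfect separators.

- The variable $z$ denotes the unit delay, and $\int$ is the average over $|z|=1$. For a matrix filter $F$, we write $F_i$ for its $i$th row, $|F|$ for its pointwise Frobenius norm, $\|F\|_2^2=\int|F|^2$ and $\|F\|_\infty=\sup|F|$.

- An FIR channel $H$ and an FIR separator $W$ of prescribed order give a $p\times p$ overall system $G=WH$ of degree less than $P$, with outputs $o=Gs$. A *signed delayed permutation* $\Pi$ has exactly one nonzero entry in each row and column, of the form $\pm z^d$ with $0\le d<P$. A separator is *perfect* if $G$ is a nonsingular row scaling of such a $\Pi$. As in [3], we assume that a perfect separator of the prescribed order exists.

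- With $\mathcal R$ denoting the range, the objective of [3] is
$$J(W)=\tfrac12\int\ln\det\mathbf P_o-\sum_i\ln\mathcal R(o_i).$$
Since $\mathbf P_o=G\mathbf P_sG^*$, its excess over the value at any perfect separator is
$$D(G)=\int\ln|\det G|-\sum_i\ln\frac{\mathcal R(o_i)}2. \tag{1}$$
This is invariant under row scaling. We call $G$ *normalized* if all output ranges equal $2$. For normalized $G$, the coefficient error is $\Delta(G)=\min_\Pi\|G-\Pi\|_2^2$.

- The *domain* $\mathcal S\subset[-1,1]^{pP}$ is the support of $P$ consecutive source vectors. Let $V_\ell$ count the sequences of $\ell$ vectors in $\{\pm1\}^p$ whose length-$P$ windows all lie in $\mathcal S$. The *domain deficiency* is
$$\delta=p\ln2-\lim_{\ell\to\infty}\ell^{-1}\ln V_\ell. \tag{2}$$
The case treated in [3], where $\mathcal S$ contains all vertices, is exactly $\delta=0$.

Implied constants depend only on $p$ and, where it appears, $\beta$.

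## 3. A SEPARATION GUARANTEE FOR INCOMPLETE DOMAINS

The first theorem extends the result of [3] to positive deficiency.

**Theorem 1:** Assume the setup of Section 2, with $p$ fixed and $P$ sufficiently large.

(a) If $\delta\le(\ln P-6\ln\ln P)^2/(8P)$, the global maximizers of $J$ are exactly the perfect separators.

(b) If $\beta>1$ is fixed and $\delta\le(\beta\ln P)^2/(8P)$, every normalized global maximizer has $\Delta(G)\le P^{\beta-2+o(1)}$.

We need three lemmas. The first limits the peak of a filter in terms of a logarithmic integral.

**Lemma 1:** Every real polynomial $b$ of degree less than $P$ satisfies
$$\tfrac12\int\ln(1+|b|^2)\ \ge\ P\ln\cosh\frac{\operatorname{arsinh}\|b\|_\infty}{P}.$$

**Proof:** Starting from $(a,b)=(1,0)$, apply the Schur step
$$(a,b)\mapsto(a\cosh t+zb\sinh t,\ \ a\sinh t+zb\cosh t) \tag{3}$$
with real parameters $t_1,\dots,t_P$. By induction, both polynomials have degree less than $P$, the polynomial $a$ has no zeros in the closed unit disc, and $a(0)=\prod_l\cosh t_l$. On the circle,
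$$|a|^2=1+|b|^2,\qquad |a|+|b|\le\exp\sum_l|t_l|.$$

Every real $b$ of degree less than $P$ arises in this way [8, Lecture 1]. To see this, take the Fejér–Riesz factor $a$ of $1+|b|^2$ that has no zeros in the disc and has $a(0)>0$. Undo (3) with $\tanh t=b(0)/a(0)$. Since $|b/a|<1$ in the disc, the new $a$ is the corresponding factor for the new $b$, and the degree bound drops by one. After $P$ steps we reach $(1,0)$.

Consequently $\frac12\int\ln(1+|b|^2)=\ln a(0)=\sum_l\ln\cosh t_l$, while $\operatorname{arsinh}|b|=\ln(|a|+|b|)\le\sum_l|t_l|$. Convexity of $\ln\cosh$ gives the claim. ∎

For the rest of this section, let $\delta>0$ be a sufficiently small upper bound on the deficiency. The function (1) depends on the sources only through $\mathcal S$, so we may test it on any process whose windows lie in $\mathcal S$. Choose a stationary $\{\pm1\}^p$-valued process with this property and with entropy rate at least $p\ln2-\delta$. The maximum-entropy Markov chain of the constraint is one such choice [13]. We again call it $s$. All expectations refer to this process, while ranges still refer to $\mathcal S$.

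Order the symbols $s_i(k)$ first by $k$ and then by $i$. Let $m_i(k)$ be the conditional mean of $s_i(k)$ given all earlier symbols, and put
$$e_i=s_i-m_i,\qquad \sigma_i^2=Ee_i^2=1-Em_i^2,\qquad w_i=e_i/\sigma_i.$$
The entropy $\mathsf h(m)$ of a sign with mean $m$ satisfies
$$m^2/2\le\ln2-\mathsf h(m)\le m^2/2+m^4. \tag{4}$$
The chain rule therefore gives $\sum_iEm_i^2\le2\delta$.

The variables $w_i(k)$ are orthonormal. Projecting onto their span gives
$$s=\Theta w+v,$$
where $v$ is stationary and orthogonal to all of them. The *innovation filter* $\Theta$ is causal, and $\Theta(0)$ is triangular with diagonal entries $\sigma_i$. Since $m_i=s_i-\sigma_iw_i$, we have $\|\Theta-\operatorname{diag}(\sigma_i)\|_2^2+E|v|^2\le2\delta$. Together with Jensen's inequality for the Hardy function $\det\Theta$, this yields
$$\|\Theta-I\|_2\le2\sqrt\delta,\quad E|v|^2\le2\delta,\quad \|\Theta\|_2^2\le p,\quad \int\ln|\det\Theta|\ge\tfrac12\ln(1-2\delta). \tag{5}$$

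**Lemma 2:** Let $h\neq0$ be a real row filter supported on $P$ consecutive lags. Put $\nu=\|h\Theta\|_2$, which is positive by (5).

(a) If $c$ is a constant and $u=(hs)(0)-c$ satisfies $|u|\le U$, then for every $x>0$,
$$\nu\le xE|u|+2Ue^{-x^2/8}.$$

(b) If $\delta\le A^2/(2P)$ with $1\le A\le\ln^2P$, and $P$ is large, then $\|h\|_\infty=O(\sqrt P\,e^A\nu)$.

**Proof:** (a) Let $\xi=(h\Theta w)(0)/\nu$, so that $E\xi^2=1$ and $Eu\xi=\nu$. The $e_i(k)$ are martingale differences with conditional range of length at most $2$, and $\sigma_i^2\ge1/2$. The Azuma–Hoeffding inequality gives
$$\Pr(|\xi|>x)\le2e^{-x^2/4}. \tag{6}$$
Split $Eu\xi$ according to whether $|\xi|\le x$, and apply Cauchy–Schwarz to the part where $|\xi|>x$.

(b) Put $\lambda=1/(P\nu^2)$. Apply $\ln\det X\le\operatorname{tr}X-p$ to $X=\Theta^*(I+\lambda h^*h)\Theta$ and integrate. By (5),
$$\int\ln(1+\lambda|h|^2)\le\frac1P-\ln(1-2\delta)\le\frac{A^2+2}P.$$
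For an entry $h_j$, let $x=\operatorname{arsinh}(\sqrt\lambda\|h_j\|_\infty)$. Lemma 1 gives $\ln\cosh(x/P)\le(A^2+2)/(2P^2)$, so $x=O(A)$. The bound $\ln\cosh y\ge y^2/2-y^4/12$ then gives $x^2\le A^2+3$. Hence $\sqrt\lambda\|h_j\|_\infty\le e^{A+2}$. ∎

The next lemma gives approximate recovery of the test process, uniformly in $P$.

**Lemma 3:** Let $G$ be normalized with $D(G)\ge0$. Let $y_i\in[-1,1]$ be $(G_is)(0)$ minus the midpoint of its range. Then some signed delayed permutation $\Pi$ satisfies
$$E|y_i-(\Pi_is)(0)|=O(\delta)\ \text{ for all } i,\qquad \|(G-\Pi)\Theta\|_2=O\big(\delta\sqrt{\ln(1/\delta)}\big).$$

**Proof:** Put $K=G\Theta$. Then $\|K_i\|_2^2\le Ey_i^2\le1$. The Hadamard–Jensen argument of [3], together with (5), gives
$$\sum_i\ln\|K_i\|_2\ge\int\ln|\det K|\ge\tfrac12\ln(1-2\delta). \tag{7}$$
Hence $\|K_i\|_2^2\ge1-2\delta$. Fix $i$ and let $\xi=(K_iw)(0)$. Then
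$$E(y_i-\xi)^2\le2\delta,\qquad E(1-y_i^2)\le2\delta. \tag{8}$$
The sixth moment of $\xi$ is bounded by (6), so (8) implies $E\xi^4=1+O(\sqrt\delta)$.

Now write $\xi=\sum_j\alpha_je_j$, with one index $j$ running through the ordered symbols. Here $\sum_j\alpha_j^2=1+O(\delta)$. The conditional second, third and fourth moments of $e_j$ are
$$1-m_j^2,\qquad -2m_j(1-m_j^2),\qquad (1-m_j^2)(1+3m_j^2).$$
The partial sums have bounded fourth moments, as in (6), and $Em_j^2\le2\delta$. Adding the $j$th term therefore increases the fourth moment by
$$6\alpha_j^2\sum_{l<j}\alpha_l^2+\alpha_j^4+O(\sqrt\delta\,\alpha_j^2).$$
Summing gives $E\xi^4=3-2\sum_j\alpha_j^4+O(\sqrt\delta)$. It follows that $\max_j\alpha_j^2\ge1-O(\sqrt\delta)$. Thus $\|K_i-\Pi_i\|_2=O(\delta^{1/4})$ for a row $\Pi_i$ with a single nonzero entry $\pm z^{d_i}$, where $d_i\ge0$.

Put $u=y_i-(\Pi_is)(0)$ and $\nu=\|(G_i-\Pi_i)\Theta\|_2$, so $\nu=O(\delta^{1/4})$. The part of $u$ orthogonal to the innovations is $y_i-\xi-(\Pi_iv)(0)$. Therefore
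$$Eu^2\le\nu^2+8\delta. \tag{9}$$

These rows form a signed delayed permutation. Indeed, if a column of $\Pi$ were zero, that column of $K$ would have norm $O(\delta^{1/4})$. Hadamard's inequality by columns would then contradict the last inequality of (7). Also, (4) in reversed time shows that the conditional mean of a symbol given all later source vectors has mean square at most $2\delta$. If $d_i\ge P$, this would give $Ey_i(\Pi_is)(0)\le\sqrt{2\delta}$, contradicting (9).

Finally, either $|u|=1-|y_i|$ or $|u|\ge1$. Hence $|u|\le1-y_i^2+u^2$, and $E|u|\le\nu^2+10\delta$. Lemma 2(a), with $U=2$ and $x=\sqrt{8\ln(1/\delta)}$, gives
$$\nu\le x(\nu^2+10\delta)+4\delta.$$
Since $x\nu\le1/2$ for small $\delta$, we get $\nu=O(x\delta)$, and then $E|u|=O(\delta)$. ∎

**Proof of Theorem 1:** Take $\delta=A^2/(2P)$, where $A=\frac12\ln P-3\ln\ln P$ in (a) and $A=\frac\beta2\ln P$ in (b). Let $G$ be normalized with $D(G)\ge0$, as every normalized global maximizer is.

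Replace $G$ by $\Pi^{-1}G$, with $\Pi$ from Lemma 3. Each row is now supported on $P$ consecutive lags that include $0$. Put $F=G-I$, $N=\Theta-I$ and $\nu=\|F\Theta\|_2$. Lemmas 3 and 2(b) give
$$\nu=O(\delta\sqrt{\ln P}),\qquad \|F\|_\infty=O(\sqrt P\,e^A\nu). \tag{10}$$
On the set $\Omega=\{|N|\le1/2\}$ we have $|F|\le2|F\Theta|$. By (5), its complement has measure at most $16\delta$. Thus
$$\|F\|_2^2\le4\nu^2+16\delta\|F\|_\infty^2,$$
and (10) proves (b).

For (a), we show that $\nu=0$. Write $u_i=y_i-s_i(0)=(F_is)(0)-c_i$, where $c_i$ is the midpoint of the $i$th output range. Let $\mathcal E=\sum_iE|u_i|$. Since $|y_i|\le1$, we have $s_i(0)u_i=-|u_i|$. Therefore
$$-\mathcal E=\operatorname{tr}\int F\Theta\Theta^*+E\,v^T(Fv)-\sum_ic_iEv_i.$$
Here $c_i=F_i(1)Ev-Eu_i$, and
$$F\Theta\Theta^*-F=F\Theta(N+N^*)-FN^2.$$
Applying (5) to each term gives
$$-\mathcal E=\operatorname{tr}\int F+O\big(\sqrt\delta\,\nu+\delta\|F\|_\infty+\sqrt\delta\,\mathcal E\big). \tag{11}$$

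The quantity $\ln|\det(I+F)|-\operatorname{Re}\operatorname{tr}F$ is at most $|F|^2/2$, and also at most $2p|F|$. Using the first bound on $\Omega$ and the second elsewhere,
$$0\le D(G)\le\operatorname{tr}\int F+2\nu^2+O(\delta\|F\|_\infty). \tag{12}$$
Since $e^A=\sqrt P/\ln^3P$, (10)–(12) imply
$$\mathcal E=O\big(\nu^2+\sqrt\delta\,\nu+\delta\|F\|_\infty\big)=O(\nu/\ln P). \tag{13}$$

For the opposite bound, both $|c_i|$ and $|(F_is)(0)|$ are at most the sum of the absolute coefficients of $F_i$. By Lemma 2(b),
$$|u_i|\le2\sqrt{pP}\,\|F_i\|_\infty=O(P^{3/2}\|F_i\Theta\|_2).$$
Lemma 2(a) with $x=4\sqrt{\ln P}$, applied to each nonzero row, now gives $\nu=O(\sqrt{\ln P}\,\mathcal E)$. Together with (13), this forces $\nu=0$ for large $P$. So $F=0$ and the separator is perfect. All perfect separators have $D=0$, which completes the proof. ∎

## 4. A MATCHING SOURCE CONSTRUCTION

Both parts of Theorem 1 are asymptotically sharp.

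**Theorem 2:** Fix $p$, let $P$ be sufficiently large, and take $H=I$ with separators of degree less than $P$. There are mutually independent stationary $\pm1$ sources of each of the following kinds.

(a) The deficiency is at most $(\ln P+7\ln\ln P)^2/(8P)$, and no perfect separator is a global maximizer of $J$.

(b) For a fixed $\beta>1$, the deficiency is at most $(\beta\ln P)^2/(8P)$, global maximizers exist, and every normalized one has $\Delta(G)\ge P^{\beta-2-o(1)}$.

The construction uses the equality case of Lemma 1. Let $A$ be of order $\ln P$, let $n$ be the largest odd integer not exceeding $P$, and put $t=A/n$. Apply (3) $n$ times with this $t$ to obtain $(a,b)$. Both polynomials have nonnegative coefficients, with $a(1)=\cosh A$ and $b(1)=\sinh A$. Write
$$a_0=a(0)=\cosh^nt,\qquad \rho^2=a_0^2-1=A^2/P+O(A^4/P^2).$$

**Lemma 4:** For large $P$ there is a stationary scalar $\pm1$ process $s$ such that:

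(i) its entropy rate is at least $\ln2-(A^2+1)/(2P)$;

(ii) almost surely, $|(bs)(k)|=O(\ln^2P/\sqrt P)$ for all $k$;

(iii) its innovation filter $\theta$ satisfies $\|\theta-\gamma/a\|_2=O(P^{-2}e^{-A})$ for a constant $\gamma\ge1-1/P$.

**Proof:** Define $\hat e=(a/a_0)s$ and $\hat m=s-\hat e$. Then $\hat m(k+1)$ depends only on symbols up to time $k$. We will usually draw $s(k+1)$ with mean $\hat m(k+1)$, and override this rule on rare occasions to enforce (ii).

Consider the two stable causal filters
$$f^{(1)}=\frac{a_0b}{\rho a},\qquad f^{(2)}=\frac{a_0/a-1}{\rho z}.$$
They satisfy
$$(bs)(k)=\rho(f^{(1)}\hat e)(k),\qquad \hat m(k+1)=\rho(f^{(2)}\hat e)(k).$$
Their squared $L^2$ norms sum to $1$, because $|a|^2=1+|b|^2$.

We have $|a|\ge1$ in the closed unit disc and $|a'|\le3Pe^A$ for $|z|\le1+1/P$. Hence $|a|\ge1/2$ for $|z|\le1+1/(6Pe^A)$. With $r=1+1/(12Pe^A)$, Cauchy's estimate shows that the coefficients of either filter $f$ satisfy $\sum_jr^j|f_j|\le P^{O(1)}$.

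Start with $s(k)=0$ for $k\le0$. For each of the two filters and each $j\ge0$, define
$$X_k(j)=\sum_{l\ge j}f_l\,\hat e(k+j-l),\qquad \omega_j=r^j\exp\Big(\tfrac12\sum_{l<j}f_l^2\Big).$$
The potential is
$$\Phi_k=\sum_f\sum_{j\ge0}\omega_j\big(\cosh X_k(j)-1\big).$$
The number $X_k(j)$ is the filter output at time $k+j$ when $s$ is continued past time $k$ by the recursion $as=0$. So $\Phi_k$ is a function of the last $n$ symbols.

Suppose that $|\hat m(k+1)|\le1$ and that $s(k+1)=\pm1$ is drawn with this mean. Then $X_{k+1}(j)=X_k(j+1)+f_j\hat e(k+1)$, where $\hat e(k+1)$ has mean zero, range of length at most $2$, and modulus at most $2$. Hoeffding's lemma bounds the conditional mean of $\cosh X_{k+1}(j)$ by $e^{f_j^2/2}\cosh X_k(j+1)$. Since $\omega_je^{f_j^2/2}=\omega_{j+1}/r$, we obtain
$$E(\Phi_{k+1}\mid\text{past})\le\Phi_k/r+Q,\qquad \Phi_{k+1}\le e^2\Phi_k+Q, \tag{14}$$
where $Q=\sum_f\sum_j\omega_j(e^{2|f_j|}-1)\le P^{O(1)}$.

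Put $\eta=P^{-4}e^{-2A}$ and $T=Qr/((r-1)\eta)$. If $\Phi_k\le T$, make the random choice just described. Otherwise choose the sign giving the smaller $\Phi_{k+1}$, taking $+1$ in a tie. In the latter case, (14) gives $\Phi_{k+1}\le\Phi_k/r+Q\le\Phi_k$.

By induction, $\Phi_k\le e^2T+Q\le P^{O(1)}$. Thus $|X_k(0)|=O(\ln P)$, and
$$|(bs)(k)|+|\hat m(k+1)|=O(\rho\ln P)=O(\ln^2P/\sqrt P). \tag{15}$$
In particular $|\hat m(k+1)|\le1$, so the induction continues.

The states reached at times $k\ge n$ form a closed finite Markov chain on sign words. Take a stationary version of it. Property (ii) follows from (15).

The first inequality of (14) holds for both kinds of step. Stationarity gives $E\Phi\le Qr/(r-1)$, so a step is overridden with probability at most $\eta$. The true conditional mean $m$ equals $\hat m$ at all other steps. Therefore
$$E(m-\hat m)^2=E(\hat e-e)^2\le4\eta. \tag{16}$$
The innovations $e$ are orthogonal with variance at most $1$, and $\|\rho f^{(2)}\|_\infty\le a_0+1$. It follows that $Em^2\le\rho^2+O(\sqrt\eta)$. Also $Em^4=O(\ln^8P/P^2)$ by (15). Now (4) proves (i).

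Projecting $\hat e-e$ onto the innovations gives $\|a\theta/a_0-\sigma\|_2\le2\sqrt\eta$, where $\sigma^2=1-Em^2$. Since $|a|\ge1$, this proves (iii) with $\gamma=\sigma a_0$, for which
$$\gamma^2\ge(1-\rho^2-O(\sqrt\eta))(1+\rho^2)\ge1-1/P.\qquad∎$$

**Proof of Theorem 2:** Let the first source be the process of Lemma 4, and let the others be independent sequences of fair signs. Entropy is at most the logarithm of the number of possible words, so the deficiency is at most $(A^2+1)/(2P)$. Each source has positive prediction error, so $\ln\det\mathbf P_s$ is integrable by the Szegő–Kolmogorov formula.

(a) Take $A=\frac12\ln P+3\ln\ln P$, which gives the stated bound on the deficiency. Some coefficient of $b$ satisfies
$$b_d\ge\frac{\sinh A}P\ge\frac{\ln^3P}{3\sqrt P}.$$
For $G=\operatorname{diag}(z^d+\varepsilon b,1,\dots,1)$, Lemma 4(ii) gives, as $\varepsilon\downarrow0$ with $P$ fixed,
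$$D(G)\ge\varepsilon\big(b_d-O(\ln^2P/\sqrt P)\big)-o(\varepsilon).$$
For large $P$ this is positive once $\varepsilon$ is small enough.

(b) Choose $A$ by $A^2+1=(\frac\beta2\ln P)^2$. The sources themselves can serve as the test process of Section 3, with $\Theta=\operatorname{diag}(\theta,1,\dots,1)$. Every normalized $G$ has $\|G\Theta\|_2^2\le p$, so Lemma 2(b) gives
$$\|G\|_\infty=O(\sqrt P\,e^A). \tag{17}$$
The normalized systems therefore form a compact set. Since $D$ is upper semicontinuous, it attains its maximum. We will show that a maximizer must have a high peak near zero frequency.

*The shape of $b$.* The matrix of (3) has determinant $z$ and trace $(1+z)\cosh t$. With $\tau=\sinh t$ and $U_{n-1}$ the Chebyshev polynomial of the second kind, Cayley–Hamilton gives, for $|\varphi|\le\pi$,
$$b(e^{i\varphi})=e^{i(n-1)\varphi/2}B(\varphi),\qquad B=\tau U_{n-1}(x),\qquad x=\cosh t\cos(\varphi/2).$$
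The arc $\Gamma=\{x\ge1\}=\{|\tan(\varphi/2)|\le\tau\}$ has measure $|\Gamma|\asymp A/P$, and $B>0$ on it. Outside $\Gamma$,
$$|B|\le\tau\min\{n,(1-x^2)^{-1/2}\},\qquad 1-x^2=\cosh^2t\,\sin^2(\varphi/2)-\tau^2.$$
Thus $|B|\le2A$ outside $\Gamma$, and $|B|\le2\pi\tau/|\varphi|$ when $|\varphi|\ge2\pi\tau$. Consequently
$$\int_{\Gamma^c}|B|=O(A^2/P),\qquad \int_{\Gamma^c}\ln|a|=O(A\ln A/P). \tag{18}$$

On the subarc $\Gamma_0=\{|\varphi|\le t/\sqrt A\}$, write $x=\cosh t'$ with $0\le t'\le t$. Then $\sinh t'\ge(1-\frac1{2A})\tau$, so $t'\ge(1-\frac1{2A})t$ by concavity of $\operatorname{arsinh}$. Hence
$$B=\tau\frac{\sinh nt'}{\sinh t'}\ge\sinh(A-\tfrac12)\ \text{ on }\Gamma_0,\qquad |\Gamma_0|\asymp\sqrt A/P. \tag{19}$$

*A lower bound on the maximum.* Put $\varepsilon=1/(\sqrt P\ln^2P)$ and consider $\operatorname{diag}(z^{(n-1)/2}+\varepsilon b,1,\dots,1)$. Its first output has range at most $2+O(1/P)$. Using (18), and $|a|\le1+B$ on $\Gamma$, we get
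$$\max D\ge\int_\Gamma\ln(1+\varepsilon|a|)-O(1/P). \tag{20}$$

*An upper bound at a maximizer.* Let $G$ be a normalized maximizer with first column $g$, and put $K=G\operatorname{diag}(1/a,1,\dots,1)$. Lemma 4(iii) and (17) give $\|K\|_2^2\le p+O(1/P)$.

Apply Hadamard's inequality to the columns of $K$. Bound each logarithm by $\ln y\le(y^2-1)/2$, except that of the first column on $\Gamma$. This gives
$$\int\ln|\det K|\le\int_\Gamma\ln|g/a|+|\Gamma|/2+O(1/P).$$
Adding $\int\ln|a|$ and using (18), we find $D(G)\le\int_\Gamma\ln|g|+O(A\ln A/P)$. Comparison with (20) shows that $\psi=|g|/(1+\varepsilon|a|)$ satisfies
$$\int_\Gamma\ln\psi\ge-O(A\ln A/P). \tag{21}$$

*The peak.* Let $g_0$ be the first column of the matrix $\Pi$ from Lemma 3. That lemma, Lemma 4(iii) and (17) give $\|(g-g_0)/a\|_2=O(A^3/P)$. Since $\psi\le1+|g-g_0|/(\varepsilon|a|)$, it follows that $\int_\Gamma\psi^2=O(A^{10}/P)$. By Jensen's inequality,
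$$\int_\Gamma\ln^+\psi\le\frac{|\Gamma|}2\ln\Big(1+\frac1{|\Gamma|}\int_\Gamma\psi^2\Big)=O(A\ln A/P).$$
So (21) remains true with $\Gamma_0$ in place of $\Gamma$. By (19), some point of $\Gamma_0$ has $\ln\psi\ge-O(\sqrt A\ln A)$, and at that point
$$|g|\ge\varepsilon\exp\big(A-O(\sqrt A\ln A)\big)=P^{(\beta-1)/2-o(1)}.$$
This tends to infinity because $\beta>1$. For every signed delayed permutation $\Pi$, Cauchy–Schwarz now gives
$$\|G-\Pi\|_2^2\ge\frac{\|G-\Pi\|_\infty^2}P\ge P^{\beta-2-o(1)}.\qquad∎$$

## 5. EXAMPLES AND CONCLUSION

The sources of Section 4, with $A^2+1=(\frac\beta2\ln P)^2$, exhibit three regimes as $P\to\infty$.

- **Exact separation on a thin domain, $0<\beta<1$.** Theorem 1(a) applies. Yet $\|b\|_2\ge\sinh A/\sqrt P$, so Lemma 4(ii) confines $\mathcal S$ to a slab of width $P^{-\beta/2+o(1)}$. Its convex hull does not contain the inscribed ball, and the condition of [6] fails for the stacked source vector.
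- **Inexact separation with vanishing error, $1<\beta<2$.** No global maximizer is perfect, but the coefficient error tends to zero.
- **Diverging separators, $\beta>2$.** Even for the identity channel, every normalized maximizer has white noise gain $\|G\|_2^2=P^{\beta-2+o(1)}$.

The failure concerns the separator coefficients. For binary sources with entropy rate at least $p\ln2-\delta$, Lemma 3 shows that the centered noiseless outputs of a normalized maximizer remain within $O(\delta)$ of the sources in mean absolute error, up to sign, order and delay.

No positive deficiency is safe for all separator lengths. Indeed, a system that beats the perfect separators at one length remains available at every greater length, and Theorem 2(a) supplies such systems for sources with entropy rate arbitrarily close to $p\ln2$. At length $P$, the separation theorem of [3] extends to deficiency $(\ln P+O(\ln\ln P))^2/(8P)$ and no further.
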